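\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{An exact worst-case master stability function\\
for networks with distance-dependent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Delay-coupled networks are studied near equilibria when the weights may have
either sign and each delay depends continuously on the Euclidean length of the
link and on the types of its end nodes. We consider all finite networks with a
given link range whose adjacency matrix has its numerical range in a given
convex set (for symmetric networks, its spectrum in a given interval). We prove
that their characteristic roots have the same closure as those of an explicit
family of master equations with distributed delays. The size of these equations
is independent of the number of nodes, and equals the size of one node if there
is a single type. For delays that grow linearly with distance, this yields the
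critical spatial dimension for arbitrary identical nodes, the sharp oscillation
threshold of symmetric networks of scalar nonlinear units, and the asymptotic
safe communication range of connected vehicles with symmetric gains and short
reaction time.
\end{abstract}

\maketitle

Coupled lasers, neural circuits and wirelessly connected vehicles all exchange
signals at finite speed. If every link has the same delay, the stability of an
equilibrium is decided by a master stability function: the network enters only
through its eigenvalues, and the dynamics only through an equation of the size
of one node \cite{PecCar,Choe,Flunkert,Borner}. A single computation then covers
all networks whose spectrum lies in a given set, however large they are. This
principle breaks down once links of different lengths carry different delays.
In this paper we restore it, as an exact statement about the worst case over a
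spectral class, for delays that are determined by distance and by finitely many
node types.

Szalai and Orosz \cite{SzaOro} decomposed networks with nonidentical delays by
diagonalizing the delayed adjacency matrix in the Laplace domain. They obtained
node-size equations with distributed delays, and the method was developed
further in \cite{Otto}. These distributions have to be recomputed for each
network and are in general infinite series. Fourier analysis gives explicit
modes, but only for translation-invariant coupling \cite{AtaHut,Sethia}.
Stability for all off-diagonal delays requires diagonal dominance \cite{HofSo},
which is far more restrictive than a spectral bound when the weights have both
signs. The recent extension \cite{Barioni} treats heterogeneous degrees with a
common delay. Here we reverse the question of \cite{SzaOro} and ask which delay
distributions a whole class of networks can produce. Projecting a network onto
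one of its modes gives a distribution of link lengths whose Hankel transform
obeys the spectral bound of the network. The main point is the converse: every
distribution with this property is a limit of distributions that are realized
exactly by finite networks. The resulting criterion therefore loses nothing.

We illustrate the criterion on three problems in which the delay grows linearly
with distance. For identical nodes of relative degree $\rho$, short delays are
harmless uniformly in the network exactly when the spatial dimension is at most
$2\rho+1$. For symmetric networks of scalar nonlinear units, we find the sharp
threshold below which no bounded solution oscillates persistently. Finally, we
return to the car-following model of \cite{SzaOro}, with symmetric gains of
either sign, and determine how a short reaction time limits the range of
vehicle-to-vehicle communication.

We consider linear networks of the form
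\begin{equation}\label{eq:net}
\dot y_i(t)=L_{\alpha_i}y_i(t)+\sum_{j=1}^N a_{ij}R_{\alpha_i\alpha_j}\,
y_j(t-\tau_{ij}),
\end{equation}
where node $i$ has state $y_i\in\mathbb R^n$, type $\alpha_i\in\{1,\ldots,p\}$
and position $q_i\in\mathbb R^d$. Positions may coincide \cite{note1}. The real
adjacency matrix $A=[a_{ij}]$ vanishes for pairs whose distance
$r_{ij}=|q_i-q_j|$ exceeds the range $\ell>0$. The delays are
\begin{equation}\label{eq:law}
\tau_{ij}=T_{\alpha_i\alpha_j}(r_{ij}),
\end{equation}
with arbitrary continuous functions $T_{\alpha\alpha'}\ge0$ on $[0,\ell]$. For
$p=1$ and constant row sum $m$, system (\ref{eq:net}) is the linearization of
the model of \cite{SzaOro} about a uniform equilibrium. Types allow for
nonidentical nodes, nonreciprocal delays, and delays unrelated to distance. We
call $s$ a root if there is a nonzero solution $y_i={\rm e}^{st}Y_i$, and we
call the network stable if all roots have negative real part.

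Let $W(M)=\{v^*Mv:\|v\|=1\}$ denote the numerical range of a matrix. Fix a
compact convex set $\mathcal K\subset\mathbb C$ that is either a nondegenerate
real interval, or is symmetric about the real axis and has interior points. Fix
also a real point $\lambda_0$ in its relative interior. The class $\mathcal N$
consists of all networks (\ref{eq:net}), with any $N$, positions and assignment
of types, for which $W(A)\subset\mathcal K$. If $\mathcal K$ is an interval,
these are the symmetric networks with spectrum in $\mathcal K$. We will often
use that the property $W(M)\subset\mathcal K$ is preserved by direct sums, by
averages, and by compressions $Q^*MQ$ with $Q^*Q=I$.

The master system consists of $\mu$ nodes of each type, indexed by
$u,w=1,\ldots,p\mu$:
\begin{equation}\label{eq:master}
\begin{split}
\dot z_u(t)={}&L_{\alpha_u}z_u(t)\\
&+\sum_w R_{\alpha_u\alpha_w}\int z_w\big(t-T_{\alpha_u\alpha_w}(r)\big)
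\,{\rm d}\nu_{uw}(r).
\end{split}
\end{equation}
Here $z_u\in\mathbb C^n$, and the distribution $\nu=[\nu_{uw}]$ is a matrix of
finite complex measures on $[0,\ell]$. Following Schoenberg \cite{Schoenberg},
let $\Omega_d(r)=\langle{\rm e}^{{\rm i}r\xi_1}\rangle$, where
$\langle\cdot\rangle$ is the average over unit vectors $\xi\in\mathbb R^d$. Thus
$\Omega_1=\cos r$, $\Omega_2=J_0(r)$ and $\Omega_3=\sin r/r$. We call $\nu$
\emph{admissible} if its Hankel transform satisfies
\begin{equation}\label{eq:adm}
\hat\nu(k)=\int\Omega_d(kr)\,{\rm d}\nu(r),\qquad
W\big(\hat\nu(k)\big)\subset\mathcal K,
\end{equation}
for all $k\ge0$. Convergence of distributions will mean weak convergence with
bounded total variation.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $\mu=n$. One may take $\mu=1$
instead if $L_\alpha$ and $R_{\alpha\alpha'}$ do not depend on the types, or if
every node transmits a scalar, that is,
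$R_{\alpha\alpha'}=b_{\alpha\alpha'}c_{\alpha'}^{\rm T}$.}

\emph{(a) Every root of a network in $\mathcal N$ is a root of
(\ref{eq:master}) for some admissible $\nu$.}

\emph{(b) Let $\nu$ be admissible and let $m\in\mathcal K$ be real. There are
discrete distributions $\nu'\to\nu$ and, for each of them, a network in
$\mathcal N$ with constant row sum $m$ whose restriction to an invariant complex
subspace is (\ref{eq:master}) with distribution $\nu'$. The networks do not
depend on $L$, $R$ or $T$. Every root of (\ref{eq:master}) with distribution
$\nu$ is a limit of their roots.}

\emph{Hence the roots of all networks in $\mathcal N$ and the roots of all
admissible master systems have the same closure.}\medskip

In particular, the master stability function
\begin{equation}\label{eq:msf}
\sigma^*(\mathcal K,\ell)=\sup\big\{{\rm Re}\,s:\ s\text{ a root of
(\ref{eq:master})},\ \nu\text{ admissible}\big\}
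\end{equation}
equals the supremum of the growth rates over $\mathcal N$, with or without a
prescribed row sum. If $\sigma^*<0$, all these networks are stable. If
$\sigma^*>0$, some finite network is unstable. For $p=1$ the master system has
the size of one node and is linear in the scalar measure $\nu$. If, moreover,
$T$ is constant, only $\hat\nu(0)\in\mathcal K$ matters, and the classical
master equation is recovered.

To prove (a), let ${\rm e}^{st}Y_i$ be a nonzero solution. For each type, choose
at most $\mu$ orthonormal vectors supported on the nodes of that type. Collect
all of them as the columns of $Q=[Q_{iu}]$ and put
$Z_u=\sum_i\overline{Q_{iu}}\,Y_i$. We claim that this can be done so that
$Z\neq0$ and
\begin{equation}\label{eq:span}
R_{\alpha\alpha_j}Y_j=R_{\alpha\alpha_j}\sum_wQ_{jw}Z_w
\quad\text{for all }\alpha,j.
\end{equation}
For $\mu=n$, take a basis of the span of the $n$ coordinates of $Y$, each
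regarded as a vector over the nodes of the type. If $L$ and $R$ are common to
all types, triangularize $B(s)=[a_{ij}{\rm e}^{-s\tau_{ij}}]$. This shows that
$sI-L-\Lambda R$ is singular for an eigenvalue $\Lambda$ of $B(s)$. We may then
take $Y_i=v_i\zeta$, with $v$ the eigenvector and $\zeta$ a null vector, so that
the spans have dimension at most one. For scalar signals, normalize the vector
with entries $c_{\alpha_i}^{\rm T}Y_i$ on each type. If it vanishes on a type,
take any unit vector there, chosen so that $Z_u\ne0$ unless $Y$ vanishes on that
type. This proves the claim.

Multiply equation $i$ by $\overline{Q_{iu}}$, sum over $i$, and use
(\ref{eq:span}). It follows that ${\rm e}^{st}Z$ solves (\ref{eq:master}) with
\begin{equation}\label{eq:proj}
\nu_{uw}=\sum_{i,j}\overline{Q_{iu}}\,a_{ij}\,Q_{jw}\,\delta_{r_{ij}}.
\end{equation}
With the unitary matrices $U={\rm diag}({\rm e}^{{\rm i}k\xi\cdot q_j})$ we have
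$\hat\nu(k)=\langle Q^*U^*AUQ\rangle$, so (\ref{eq:adm}) holds. If fewer than
$\mu$ vectors were used for some type, add uncoupled master nodes with
distribution $\lambda_0\delta_0$ and $Z_u=0$. This proves (a). Projections of
this kind are standard in consensus problems \cite{Munz}, and constraints like
(\ref{eq:adm}) on distance distributions go back to coding theory \cite{DGS}.

Part (b) is harder. A convolution on an infinite lattice has the desired mode,
but $B(s)$ is not normal, so its spectrum need not survive truncation. We
therefore build a finite network with an exact localized mode, in four steps.

\emph{Step 1: smoothing.} Let $0<\theta<1$. Take a smooth radial probability
density $\varphi$ on $\mathbb R^d$, supported in $|h|\le(1-\theta)\ell$, whose
Fourier transform lies in $[0,1]$. Define the matrix function $a(h)$ by its
Fourier transform
\begin{equation}\label{eq:smooth}
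\hat a(k)=\theta\,\hat\varphi(k)\big(\hat\nu(\theta|k|)-\lambda_0I\big),
\qquad k\in\mathbb R^d.
\end{equation}
In space, this spreads $\nu-\lambda_0I\delta_0$ uniformly over spheres,
contracts it by $\theta$, and convolves it with $\theta\varphi$. Hence $a$ is
smooth, radial and supported in $|h|\le\ell$. Moreover,
$W(\lambda_0I+\hat a(k))$ lies in
$\mathcal K_\theta=\lambda_0+\theta(\mathcal K-\lambda_0)$, a compact subset of
the relative interior of $\mathcal K$. If $\mathcal K$ is real, then $\hat a(k)$
is Hermitian and even. In that case $a(h)$ is Hermitian, and so are all the
weight matrices constructed below. Put
\begin{equation}\label{eq:lattice}
\nu'=\lambda_0I\,\delta_0+\eta^d\sum_{h\in\eta\mathbb Z^d}a(h)\,\delta_{|h|}.
\end{equation}
Letting first $\eta\to0$ and then $\theta\to1$ gives $\nu'\to\nu$. It thus
suffices to realize $\nu'$ for fixed $\theta$ and all small $\eta$.

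\emph{Step 2: a localized mode.} Put a copy of the $p\mu$ master nodes at every
site of the finite set $X=\{q\in\eta\mathbb Z^d:|q|\le\eta^{-3}\}$. With
$\phi(q)=\eta|q|^2$, couple the sites by the blocks
\begin{equation}\label{eq:A0}
A^0_{qq'}=\lambda_0I\,\delta_{qq'}
+\frac{\eta^d\,a(q'-q)}{\cosh\big(\phi(q)-\phi(q')\big)}.
\end{equation}
Without the denominator, and on the whole lattice, this is a convolution. By
Poisson summation its symbol is
$\lambda_0I+\sum_{j\in\mathbb Z^d}\hat a(k+2\pi j/\eta)$, which equals
$\lambda_0I+\hat a(k)+o(1)$ uniformly for $k\in[-\pi/\eta,\pi/\eta]^d$.
Restriction to $X$ is a compression. Since
\[
\frac1{\cosh x}=\int_{\mathbb R}\frac{{\rm e}^{{\rm i}tx}\,{\rm d}t}
{2\cosh(\pi t/2)},
\]
the denominator amounts to an average of conjugations by the unitary matrices
${\rm diag}({\rm e}^{{\rm i}t\phi(q)})$. Therefore $W(A^0)$ lies within $o(1)$
of $\mathcal K_\theta$ as $\eta\to0$.

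Now test (\ref{eq:A0}) on the profile ${\rm e}^{-\phi(q)}$. For $q\in X$ write
\[
x_q(h)=\phi(q)-\phi(q+h)=-2\eta\,q\cdot h-\eta|h|^2.
\]
If $h\ne0$ and $q+h\in X$, then
\begin{equation}\label{eq:barker}
A^0_{q,q+h}\frac{{\rm e}^{-\phi(q+h)}}{{\rm e}^{-\phi(q)}}
=\eta^da(h)\big(1+\tanh x_q(h)\big),
\end{equation}
a weighting familiar from Barker's Monte Carlo rule \cite{Barker}. Let
$\mathcal R$ be the finite set of lengths of lattice vectors with
$0<|h|\le\ell$. For $r\in\mathcal R$, the sum of (\ref{eq:barker}) over the
links of length $r$ falls short of $\nu'(\{r\})$ by
\begin{equation}\label{eq:defect}
\begin{split}
E_r(q)={}&-\eta^d\sum_{|h|=r}a(h)\tanh x_q(h)\\
&+\eta^d\!\!\sum_{|h|=r,\ q+h\notin X}\!\!a(h)\big(1+\tanh x_q(h)\big).
\end{split}
\end{equation}
We claim that
\begin{equation}\label{eq:small}
\max_{q\in X}\sum_{r\in\mathcal R}\|E_r(q)\|=O(\eta).
\end{equation}
Recall that $a$ is bounded and that there are $O(\eta^{-d})$ vectors $h$. In the
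first sum, pair $h$ with $-h$. As $\tanh$ is odd and $1$-Lipschitz,
$|\tanh x_q(h)+\tanh x_q(-h)|\le2\eta\ell^2$, so these terms contribute
$O(\eta)$. In the second sum, the points with $|q+h|\ge\eta^{-3}+\eta$ have
$x_q(h)\le-2/\eta$, and hence $1+\tanh x_q(h)\le2{\rm e}^{-4/\eta}$. The
remaining points lie in a spherical shell of thickness $\eta$ and within
distance $\ell$ of $q$. There are $O(\eta^{1-d})$ of them, uniformly in $q$.
This proves (\ref{eq:small}).

\emph{Step 3: removing the defect.} Fix a unit vector $e$. For each
$\varepsilon\in\{0,1\}^{\mathcal R}$ take a copy of the network $A^0$,
translated by $\sum_r\varepsilon_rr\,e$. If two copies differ only in
$\varepsilon_r$, their sites labeled $q$ are at distance exactly $r$. Connect
these two sites in both directions with the block $E_r(q)$, and call the
resulting matrix $A^1$. The added part is
$\bigoplus_q\sum_rE_r(q)\otimes F_r$, where $F_r$ is the symmetric permutation
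that flips $\varepsilon_r$. By (\ref{eq:small}) its norm is $O(\eta)$, so
$W(A^1)\subset\mathcal K$ for small $\eta$. At every site and for every length
$r$, including $r=0$, the incoming blocks weighted by the ratios of the profile
now add up to exactly $\nu'(\{r\})$. Delays depend only on length and types.
Hence $y_{q,\varepsilon}(t)={\rm e}^{-\phi(q)}z(t)$ solves the network equations
if and only if $z$ solves (\ref{eq:master}) with distribution $\nu'$.

\emph{Step 4: real weights and row sums.} Let $\Pi$ and $\Pi_0$ be the
orthogonal projectors in $\mathbb C^3$ onto
$\chi=(1,{\rm e}^{2\pi{\rm i}/3},{\rm e}^{4\pi{\rm i}/3})$ and onto $(1,1,1)$.
Replace each node by three nodes of the same type and position, and set
\begin{equation}\label{eq:triple}
A=A^1\otimes\Pi+\overline{A^1}\otimes\overline\Pi+mI\otimes\Pi_0.
\end{equation}
This matrix is real and has row sum $m$. It is unitarily equivalent to
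$A^1\oplus\overline{A^1}\oplus mI$, so $W(A)\subset\mathcal K$. The solutions of
Step 3 persist in the form $y\otimes\chi$, which gives the required network.
Finally, the characteristic determinants of (\ref{eq:master}) are entire in $s$,
are nonzero for large real $s$, and converge locally uniformly as $\nu'\to\nu$.
Hurwitz's theorem gives the statement about roots, and Theorem 1 is proved.

To see what the criterion predicts, let $p=1$ and $T(r)=r$, so that distance is
measured by travel time. The characteristic equation of (\ref{eq:master})
becomes $P(s,\Lambda_\nu(s))=0$, where
\begin{equation}\label{eq:P}
\begin{split}
P(s,\Lambda)&=\det(sI-L-\Lambda R)=\sum_jP_j(s)\Lambda^j,\\
\Lambda_\nu(s)&=\int{\rm e}^{-sr}\,{\rm d}\nu(r).
\end{split}
\end{equation}
Assume that $P$ depends on $\Lambda$, and define the relative degree
$\rho=\min(n-\deg P_j)/j\ge1$, where the minimum is over the nonzero $P_j$ with
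$j\ge1$. For example, $\rho=1$ for scalar nodes and $\rho=2$ for oscillators
coupled through their positions. The smallest modulus of a zero of $P(s,\cdot)$
is within constant factors of $\min_{j\ge1}|P_0/P_j|^{1/j}$. It is therefore
comparable to $|s|^\rho$ for large $|s|$.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $p=1$, $T(r)=r$, and let $P$
depend on $\Lambda$.}

\emph{(a) If $d\le2\rho+1$ and $L+\lambda R$ is Hurwitz for all
$\lambda\in\mathcal K$, then all networks in $\mathcal N$ are stable once $\ell$
is small enough.}

\emph{(b) If $d>2\rho+1$, then $\sigma^*=\infty$ for every $\mathcal K$ and
every $\ell>0$.}

\emph{(c) Let $2\le d\le2\rho+1$, let $L$ be Hurwitz, and let
$\mathcal K=[-\kappa,\kappa]$. There are $c_1,c_2>0$ such that, for large
$\ell$, all networks in $\mathcal N$ are stable if
$\kappa<c_1\ell^{-(d-1)/2}$, and some are unstable if
$\kappa>c_2\ell^{-(d-1)/2}$.}\medskip

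Part (c) contrasts with a common delay, for which the stable range of coupling
strengths has a nonzero limit as the delay grows \cite{Flunkert}. The exponent
$(d-1)/2$ is the classical loss of derivatives for the wave equation
\cite{Sjostrand}.

The proof rests on two estimates for $d\ge2$. Let $\Phi(t)=t$ for $t\le1$ and
$\Phi(t)=t^{(d-1)/2}$ for $t\ge1$. First, if $|\hat\nu|\le\kappa$ and
${\rm Re}\,s\ge0$, then
\begin{equation}\label{eq:upper}
|\Lambda_\nu(s)-\hat\nu(0)|\le C\kappa\,\Phi(|s|\ell),
\end{equation}
where $C$ depends only on $d$. Second, for each real $\sigma$ there is $c>0$
such that, for $s\ell=\sigma+{\rm i}t$ and all large $t$,
\begin{equation}\label{eq:lower}
\big\{\Lambda_\nu(s):\nu\text{ real},\,|\hat\nu|\le\kappa\big\}\supset
\big\{|\Lambda|\le c\kappa t^{(d-1)/2}\big\}.
\end{equation}

To derive them, scale to $\ell=1$. If $\psi$ is smooth and supported in
$[1/2,2]$, and $t\ge2$, then for every $M$
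\begin{equation}\label{eq:osc}
\begin{split}
&\Big|\int\psi(r){\rm e}^{\pm{\rm i}tr}\Omega_d(kr)\,{\rm d}r\Big|\\
&\qquad\le C_M\begin{cases}t^{-M},&k\le t/2,\\
k^{-(d-1)/2}(1+|k-t|)^{-M},&k\ge t/2,\end{cases}
\end{split}
\end{equation}
where $C_M$ depends on finitely many derivatives of $\psi$. Both cases follow by
integration by parts. The first uses the definition of $\Omega_d$. The second
uses the Bessel asymptotics \cite{Stein}
$\Omega_d(x)={\rm Re}({\rm e}^{{\rm i}x}b(x))$, with
$b^{(j)}(x)=O(x^{-(d-1)/2-j})$ for $x\ge1/2$.

For a smooth radial function $F$ with compact support in $\mathbb R^d$, Fourier
inversion gives $|\int F\,{\rm d}\nu|\le\kappa(2\pi)^{-d}\|\hat F\|_1$, and the
right-hand side is invariant under dilations of $F$. Take
$F=\psi(r)({\rm e}^{-zr}-1)$ with ${\rm Re}\,z\ge0$. For $|z|\le1$ all
derivatives of $F$ are $O(|z|)$, so $\|\hat F\|_1=O(|z|)$. For $|z|\ge1$, absorb
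${\rm e}^{-r\,{\rm Re}\,z}$ into $\psi$; the derivatives stay uniformly bounded.
Then $\|\hat F\|_1=O(1)$ if $|{\rm Im}\,z|\le2$. Otherwise, integrating
(\ref{eq:osc}) against $k^{d-1}{\rm d}k$ gives
$\|\hat F\|_1=O(|z|^{(d-1)/2})$. Now choose $\psi$ with
$\sum_{j\ge0}\psi(2^jr)=1$ on $(0,1]$. The left-hand side of (\ref{eq:upper}) is
then at most a constant times $\kappa\sum_j\Phi(2^{-j}|s|)$. Summing the
geometric series proves (\ref{eq:upper}).

For (\ref{eq:lower}), take a nonzero $\psi\ge0$ supported in $[1/2,1]$, and for
$\zeta\in\mathbb C$ let
\[
{\rm d}\nu=t^{(d-1)/2}\psi(r)\,{\rm Re}(\zeta{\rm e}^{{\rm i}tr})\,{\rm d}r.
\]
By (\ref{eq:osc}), $|\hat\nu|\le C|\zeta|$. Moreover,
$\Lambda_\nu(s)=\frac12t^{(d-1)/2}(\zeta I_0+\bar\zeta I_1)$, where
$I_0=\int\psi\,{\rm e}^{-\sigma r}{\rm d}r>0$ and
$I_1=\int\psi\,{\rm e}^{-\sigma r-2{\rm i}tr}{\rm d}r\to0$ as $t\to\infty$. Once
$|I_1|\le I_0/2$, the image of the disk $|\zeta|\le\kappa/C$ contains a disk of
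the claimed radius.

We can now prove Theorem 2. In (a) we may assume $d\ge2$, because a line lies in
a plane. Suppose that $P(s,\Lambda_\nu(s))=0$ with ${\rm Re}\,s\ge0$. The matrix
$L+\Lambda R$ is Hurwitz in a neighborhood of $\mathcal K$, so (\ref{eq:upper})
forces $|s|\ell\ge t_0$ for a fixed $t_0>0$. For small $\ell$ this makes $|s|$
large. Since $(d-1)/2\le\rho$, we obtain
$c'|s|^\rho\le|\Lambda_\nu(s)|\le C'(|s|\ell)^\rho$, which is impossible for
small $\ell$. Theorem 1(a) then gives stability.

In (b), choose $\kappa>0$ with
$[\lambda_0-\kappa,\lambda_0+\kappa]\subset\mathcal K$ and add
$\lambda_0\delta_0$ to the distributions in (\ref{eq:lower}). As
$(d-1)/2>\rho$, the shifted disk contains a zero of $P(s,\cdot)$ for large $t$.
Thus $\sigma^*\ge\sigma/\ell$ for every $\sigma$.

In (c), the zeros of $P(s,\cdot)$ have modulus at least $c'(1+|s|)^\rho$
throughout ${\rm Re}\,s\ge0$, because $L$ is Hurwitz. For $\ell\ge1$,
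(\ref{eq:upper}) gives
$|\Lambda_\nu(s)|\le C'\kappa\ell^{(d-1)/2}(1+|s|)^\rho$, which proves the first
claim. For the second, fix $\omega>0$ such that $P({\rm i}\omega,\cdot)$ is not
constant, and let $s=1/\ell+{\rm i}\omega$. Then $P(s,\cdot)$ has a zero that
stays bounded as $\ell\to\infty$. By (\ref{eq:lower}) with $\sigma=1$, this zero
equals $\Lambda_\nu(s)$ for an admissible $\nu$ once $\kappa\ell^{(d-1)/2}$ is
large enough. Theorem 1(b) completes the proof.

For scalar nodes the master equations also give a sharp constant, and this
constant governs the global nonlinear dynamics. Consider
\begin{equation}\label{eq:hop}
\dot x_i(t)=f_i\big(x_i(t)\big)+\sum_{j=1}^Na_{ij}\,g_j\big(x_j(t-r_{ij})\big),
\end{equation}
where $f_i$ and $g_i$ are continuously differentiable, $0<g_i'\le\beta$, and $A$
is symmetric, has range $\ell$, and has its spectrum in an interval of length
$\Delta>0$. Marcus and Westervelt \cite{MarWes} showed that a common delay
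$\tau$ can make such networks oscillate, and Ye, Michel and Wang \cite{Ye}
excluded this in Hopfield networks when $\beta\tau\|A\|<1$. Their condition for
several delays sums the norms of the individual delay layers, and this sum can
grow with $N$. Define
\begin{equation}\label{eq:Theta}
\Theta_1=2,\quad\Theta_2=\tfrac4\pi,\quad\Theta_3=1,\quad
\Theta_d=0\ \ (d\ge4).
\end{equation}

\medskip\noindent\textbf{Theorem 3.} \emph{If $\beta\ell\Delta<\Theta_d$, every
bounded solution of every network (\ref{eq:hop}) satisfies $\dot x(t)\to0$ and
approaches the set of equilibria. If $\beta\ell\Delta>\Theta_d$, some network
(\ref{eq:hop}) with linear $f_i$ and $g_i$ has a nonconstant periodic
solution.}\medskip

Let $d\le3$, so that $\Theta_d=2\langle|\xi_1|\rangle$. Expand $1-2|x|/\ell$ in
a cosine series on $[-\ell,\ell]$, put $x=r\xi_1$, and average. This ``turning
bands'' device \cite{Gneiting} gives, for $0\le r\le\ell$,
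\begin{equation}\label{eq:tri}
1-\frac{\Theta_d\,r}{\ell}=\Psi(r):=\frac8{\pi^2}\sum_{j\ {\rm odd}}
\frac{\Omega_d(\pi jr/\ell)}{j^2},
\end{equation}
with coefficients that sum to one. Regard $\mathbb R^d$ as a subspace of
$\mathbb R^3$. Then both $\Omega_3(\omega r_{ij})$ and
$\Omega_3(\omega r_{ij})\Psi(r_{ij})$ are averages of plane waves
${\rm e}^{{\rm i}k\cdot(q_j-q_i)}$. Entrywise multiplication of $A$ by either of
them therefore keeps its spectrum in the same interval. Subtracting the two
products yields
\begin{equation}\label{eq:sinc}
\Big\|\Big[a_{ij}\frac{\sin\omega r_{ij}}{\omega}\Big]\Big\|
\le\frac{\ell\Delta}{\Theta_d}\qquad\text{for all }\omega\neq0.
\end{equation}

For a bounded solution on $t\ge0$, put $y_i=g_i(x_i)$ and
$H=\sum_i\int_0^{x_i}f_ig_i'\,{\rm d}x+\frac12y^{\rm T}Ay$. Then $H$ and
$\dot y$ are bounded, and for $t\ge\ell$
\begin{equation}\label{eq:energy}
\sum_i\dot y_i\dot x_i=\dot H-\sum_{i,j}a_{ij}\,\dot y_i(t)
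\int_0^{r_{ij}}\dot y_j(t-t')\,{\rm d}t'.
\end{equation}
Integrate over $[\ell,t_1]$ and call the result $D$. Setting $\dot y$ to zero
outside this interval changes the last term by $O(1)$, uniformly in $t_1$. That
term then becomes a real quadratic form with symbol
$[a_{ij}(1-{\rm e}^{-{\rm i}\omega r_{ij}})/({\rm i}\omega)]$, whose Hermitian
part is the matrix in (\ref{eq:sinc}). Plancherel's theorem and
$\dot y_i^2\le\beta\dot y_i\dot x_i$ give
\[
D\le O(1)+\frac{\beta\ell\Delta}{\Theta_d}\,D.
\]
If $\beta\ell\Delta<\Theta_d$, then $D$ stays bounded as $t_1\to\infty$. The
slopes $g_i'$ are bounded away from zero along the solution, so $\dot x$ is
square integrable. It is also uniformly continuous, and hence tends to zero. By
(\ref{eq:hop}), every limit point of $x$ is an equilibrium.

For the second claim let $\mathcal K=[-\Delta/2,\Delta/2]$. We first find an
admissible $\nu$ and $\omega_0>0$ with
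\begin{equation}\label{eq:hopf}
\beta\,{\rm Im}\,\Lambda_\nu({\rm i}\omega_0)>\omega_0.
\end{equation}
For $d\ge4$ this follows from (\ref{eq:lower}) with $\sigma=0$. For $d\le3$ take
$\hat\nu(k)=-\frac\Delta2\hat\varphi(k)\cos(k(\ell-\epsilon))$, where $\varphi$
is a smooth radial probability density supported in $|h|\le\epsilon$. This is
the transform of a smooth solution of the wave equation at time $\ell-\epsilon$.
By finite propagation speed, $\nu$ is supported in $[0,\ell]$. Integrating
(\ref{eq:tri}) against $\nu$ shows that
$\int r\,{\rm d}\nu\to-\ell\Delta/\Theta_d$ as $\epsilon\to0$. Hence
(\ref{eq:hopf}) holds for small $\epsilon$ and then small $\omega_0$.

The strict inequality (\ref{eq:hopf}) persists for some $\nu'$ from Theorem
1(b). As $\Lambda_{\nu'}({\rm i}\omega)$ is bounded, there is $\omega>\omega_0$
with $\beta\,{\rm Im}\,\Lambda_{\nu'}({\rm i}\omega)=\omega$. Choose
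$g_i(x)=\beta x$ and
$f_i(x)=-\beta x\,{\rm Re}\,\Lambda_{\nu'}({\rm i}\omega)$. Then
${\rm e}^{{\rm i}\omega t}$ solves the master equation. The real part of the
corresponding network solution is periodic and nonconstant, which proves
Theorem 3.

We finally consider connected vehicles on a straight road. Adding a reaction
time $\tau$ to the speed-exchange model of \cite{SzaOro} gives
\begin{equation}\label{eq:cars}
\begin{split}
\dot v_i(t)={}&\gamma\big(v_0-v_i(t)\big)\\
&+\sum_{j\ne i}\beta_{ij}V\big(v_j(t-\tau-r_{ij})-v_i(t-\tau)\big),
\end{split}
\end{equation}
where $V(0)=0$ and $V'(0)>0$. The constant transmission times
$r_{ij}=|q_i-q_j|$, with $q_i\in\mathbb R$, model messages relayed along the
road. The gains $\beta_{ij}=\beta_{ji}$ may have either sign and vanish for
$r_{ij}>\ell$. Linearization about the uniform flow $v_i\equiv v_0$ gives
(\ref{eq:net}) with $d=1$, $L=-\gamma$, $R=1$ and $T(r)=\tau+r$. The matrix $A$
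has off-diagonal entries $\beta_{ij}V'(0)$ and row sum zero.

\medskip\noindent\textbf{Theorem 4.} \emph{Let $0<\kappa<\gamma$. Let
$\ell^*(\tau)$ be the supremum of the ranges $\ell$ for which the uniform flow
of (\ref{eq:cars}) is linearly stable for all $N$, all positions, and all
symmetric gains with $\|A\|\le\kappa$. Then $\ell^*(0)=\infty$, and}
\begin{equation}\label{eq:range}
\ln\ell^*(\tau)\sim\frac\pi{2\kappa}\sqrt{\frac{\gamma-\kappa}\tau}
\qquad\text{as }\tau\to0^+.
\end{equation}

By Theorem 1 with $\mathcal K=[-\kappa,\kappa]$ and $m=0$, we have to study
\begin{equation}\label{eq:carchar}
G(s):=(s+\gamma){\rm e}^{s\tau}=\Lambda_\nu(s).
\end{equation}
Here $\nu$ is real, and
${\rm Re}\,\Lambda_\nu({\rm i}\omega)=\hat\nu(\omega)$ because
$\Omega_1=\cos r$. Suppose that an admissible $\nu$ has a root with
${\rm Re}\,s\ge0$, and scale $\nu$ down to zero. Such roots stay bounded and
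none is left at the end, so some admissible distribution has a root
${\rm i}\omega$ with $\omega\ge0$. Taking real parts in (\ref{eq:carchar}),
\begin{equation}\label{eq:realpart}
\kappa\ge\gamma\cos\omega\tau-\omega\sin\omega\tau
\ge\gamma-\omega^2\tau\big(1+\tfrac12\gamma\tau\big).
\end{equation}
This is impossible for $\tau=0$. For $\tau\to0^+$ it gives
$\omega\ge(1-o(1))\omega_\tau$, where $\omega_\tau=\sqrt{(\gamma-\kappa)/\tau}$.

To bound the imaginary part, put $J=\lceil\omega\ell/\pi\rceil$. On $[0,\ell]$
we have $\sin\omega r=\sum_{j\ge0}c_j\cos(j\omega r/J)$. The coefficients are
$c_j=4J/(\pi(J^2-j^2))$ for odd $J+j$, halved if $j=0$, and zero otherwise.
Partial fractions give $\sum_j|c_j|=\frac2\pi\ln J+O(1)$. Hence
\[
\omega\le|G({\rm i}\omega)|=|\Lambda_\nu({\rm i}\omega)|
\le\frac{2\kappa}\pi\ln(1+\omega\ell)+O(1).
\]
Thus $\ln\ell\ge(1-o(1))\pi\omega_\tau/(2\kappa)$, which is the lower bound in
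(\ref{eq:range}).

For the upper bound, fix a small $\epsilon>0$. Take
$\omega=(1+\epsilon)\omega_\tau$ and $\ln\ell=(1+\epsilon)\pi\omega/(2\kappa)$.
As $\tau\to0^+$, ${\rm Re}\,G({\rm i}\omega)$ tends to
$\gamma-(1+\epsilon)^2(\gamma-\kappa)\in(-\kappa,\kappa)$, while
${\rm Im}\,G({\rm i}\omega)\sim\omega$. For a large constant $M$, put
$\omega_\pm=\omega\pm M/\ell$ and
\begin{equation}\label{eq:fejer}
\nu_\pm=\frac{4\kappa}\pi\,\frac{\sin\omega_\pm r}r\Big(1-\frac r\ell\Big)
{\rm d}r-\kappa\,\delta_0.
\end{equation}
The transform $\hat\nu_\pm$ is $\kappa\,{\rm sgn}(\omega_\pm-|k|)$ convolved
with the Fej\'er probability density of width $1/\ell$. So $\nu_\pm$ and
$-\nu_\pm$ are admissible, and $\hat\nu_\pm(\omega)=\pm\kappa+O(1/M)$. Also,
$-{\rm Im}\,\Lambda_{\nu_\pm}({\rm i}\omega)$ equals
\[
\frac{2\kappa}\pi\int_0^\ell
\frac{\cos(Mr/\ell)-\cos((\omega+\omega_\pm)r)}r\Big(1-\frac r\ell\Big){\rm d}r,
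\]
which is $\frac{2\kappa}\pi\ln(\omega\ell)+O(1)$ for fixed $M$. For large $M$
and then small $\tau$, the point $G({\rm i}\omega)$ therefore lies in the
interior of the convex hull of the four values
$\pm\Lambda_{\nu_\pm}({\rm i}\omega)$. By continuity the same holds at
$s=\sigma+{\rm i}\omega$ for small $\sigma>0$. A convex combination of the four
distributions thus solves (\ref{eq:carchar}) with ${\rm Re}\,s>0$, and Theorem
1(b) supplies an unstable group of vehicles. Letting $\epsilon\to0$ proves
Theorem 4.

In summary, near equilibria, the worst case over all signed networks with a
given link range and numerical range is described exactly by master equations of
fixed size, provided that the delays are determined by distance and node type.
The delay distributions that arise in these equations are characterized by the
single constraint (\ref{eq:adm}). Necessary and sufficient conditions for
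networks of unbounded size thereby become extremal problems for measures on an
interval. We solved three such problems for delays that grow linearly with
distance.

The criterion concerns a class of networks. For one particular network, or for
networks with nonnegative weights only, it is sufficient but need not be
necessary. Delays that depend on the direction of a link are not covered, since
Step 2 pairs $h$ with $-h$. The embedding in Theorem 1(b) remains valid when $L$
and $R$ depend on time, but the projection in Theorem 1(a) uses exponential
solutions. Whether master equations of fixed size exist for periodic orbits
remains open.

\begin{thebibliography}{99}
\bibitem{note1} Coincident positions are needed only for the exact embedding.
Contracting a configuration slightly and then displacing its nodes makes the
positions distinct, keeps $A$ and the range constraint, and moves any given root
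arbitrarily little. The closure of the set of roots is therefore the same if
positions are required to be distinct.
\end{thebibliography}

\end{document}
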